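\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{proposition}[lemma]{Proposition}

\title{Weighing the Beam: A Short Capacity Proof for Spinal Codes\\
with Re-seeded or Highly Independent Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Balakrishnan, Iannucci, Perry and
Shah that spinal codes approach the capacity of the binary symmetric channel
(BSC) under a greedy polynomial-time decoder. For $n$-bit messages and a gap to
capacity of $O(1/k)$, the proof lowers the beam width from $n^{O(k^3)}$ to
$n^{O(k)}$. It also covers the additive white Gaussian noise (AWGN) channel,
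with a constellation that is wider by a constant factor.

We assume that the hash function is either drawn afresh from a pairwise
independent family at each step, or drawn once from a family with
polynomially high independence. Some such assumption is needed: we exhibit a
pairwise independent family for which the theorem fails when one function is
reused throughout.

The proof follows a single quantity, a weighted sum of the likelihood ratios
of the decoder's candidates. A small power of this sum grows by at most one
per step in expectation. Markov's inequality and a birthday bound then give
the theorem.
\end{abstract}

\section{Introduction}

A \emph{rateless code} turns a message into a stream of symbols, which the
sender cuts off once the receiver can decode. A \emph{spinal
code}~\cite{PBS,PIFBS} produces this stream by hashing the message, $k$ bits
at a time, into a sequence of $\nu$-bit states. Its decoder searches the tree
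of message prefixes and keeps the best $B$ of them at each depth.

The main theorem of Balakrishnan, Iannucci, Perry and
Shah~\cite[Theorem~1]{BIPS} concerns a BSC of capacity $C$. It says that with
$\nu=\Theta(k^2\log n)$ and $B=n^{O(k^3)}$, the decoder recovers all but the
last $O(k^3\log n)$ of the $n$ message bits, with probability at least
$1-1/n^2$, at rate $C-O(C^2/k)$.\footnote{We write $\log$ for $\log_2$ and
$\ln$ for $\log_e$.} Their proof rederives Gallager's random coding bound for
pairwise independent codewords, specializes it to the BSC, and expands the
exponent near capacity. It then runs an induction over sliding windows, and
finally constructs an event on which hash collisions can be ignored. Here we
replace these steps by one recursion and a union bound.

\paragraph{Prior work.}
The argument in~\cite{BIPS} is the only one we know for this theorem. Later
error bounds for spinal codes, such as those of Li et al.~\cite{Li}, treat
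maximum-likelihood decoding. Applebaum, David and Even~\cite{ADE} obtain
deterministic and faster rateless codes for the BSC by a different
construction.

The closest work in method concerns random tree and trellis codes, for which
the greedy decoder is called the $M$-algorithm~\cite{AM}. Random coding bounds
for decoders of this kind were given by Zigangirov and Kolesnik~\cite{ZK},
Hashimoto~\cite{Has}, and Zigangirov and Johannesson~\cite{ZJ}. That the
chance of losing the correct path falls as a power of the list size is known
from this line of work. Bac{\i}no\u{g}lu~\cite{Bac} treats stack decoding with
a hard limit on computation. Our tools are also classical. Conditioning on the
transmitted and received words and applying Jensen's inequality to a power
$\rho\le1$ is Gallager's device~\cite{Gal}, and \cite{BIPS} observes that it
needs only pairwise independence. Falconer~\cite{Fal} used such fractional
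moments to study tree search at rates up to capacity. Exponential moments of
the information density go back to Shannon~\cite{Sha}.

\paragraph{Our results.}
Theorem~\ref{thm:bsc} gives rate $C-2C^2/k$ and error probability $1/n^2$ on
the BSC for every $k\ge1$. It needs only $B=n^{O(k)}$ and $O(k\log n)$ state
bits, and it leaves only $O(k^2\log n)$ bits undecoded. Each of these bounds
is at least as good as the one in~\cite{BIPS}. Theorem~\ref{thm:awgn} is the
AWGN counterpart, with a constellation wider by a constant factor than the one
in~\cite{BIPS}.

Both theorems hold for \emph{every} pairwise independent family if a new
function is drawn at each step. They also hold for a \emph{single} function
with $n^{O(k)}$-wise independence, which leaves the encoder of~\cite{BIPS}
unchanged. The text of~\cite{BIPS} asks only for a single pairwise independent
function, but its Proposition~5 treats successive applications of that
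function as independent. Appendix~\ref{app:hash} shows that this step cannot
be justified in general: for one such family, the conclusion fails whatever
decoder is used.

\paragraph{Method and proof technique.}
We give each candidate a weight. It is the candidate's likelihood relative to
the true prefix, times a factor that grows exponentially with the time since
it left the true path. The decoder can fail in two ways: many candidates may
be as likely as the true prefix, or one that left the true path long ago may
be. Either makes the total weight large, so it is enough to bound that total.
This use of one age-weighted sum is what shortens the proof. The sum can be
bounded one depth at a time, so we never need the joint law of two codewords.
It involves only the polynomially many nodes that the decoder visits, so a
birthday bound disposes of collisions.

\section{Spinal Codes in Brief}

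Let $n=kN\ge2$, and split the message into blocks $m_1,\dots,m_N\in\{0,1\}^k$.

\subsection{Encoder}

\paragraph{Spine and passes.}
Using functions $h_t:\{0,1\}^\nu\times\{0,1\}^k\to\{0,1\}^\nu$, the encoder
computes the \emph{spine values}
\[
s_0=0^\nu,\qquad s_t=h_t(s_{t-1},m_t)\quad(1\le t\le N).
\]
A fixed map sends $c$-bit strings to channel inputs. For the BSC, $c=1$ and
the map is the identity. Pass $\ell$ transmits the image of the $\ell$th group
of $c$ bits of each of $s_1,\dots,s_N$. After $L\le\nu/c$ passes, $s_t$ has
produced a vector $\bx(s_t)$ of $L$ symbols, and the receiver holds a noisy
copy $\by_t$. The rate is $R=k/L$.

\paragraph{Hash functions.}
A random function is \emph{$r$-wise independent} if its values at any $r$ or
fewer distinct inputs are independent and uniform. The $h_t$ are known at both
ends and are independent of the channel noise. With $B$ the beam width of the
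decoder, we assume one of the following.
\begin{itemize}
\item[(H1)] The functions $h_1,\dots,h_N$ are drawn independently, each from a
pairwise independent family.
\item[(H2)] All $h_t$ equal one function $h$, which is $(nB2^k)$-wise
independent.
\end{itemize}
A uniformly random function satisfies (H2). A random polynomial of degree less
than $r$ over $\mathbb F_{2^{\nu+k}}$, with its output cut to $\nu$ bits, is
$r$-wise independent. Thus (H1) costs one field multiplication per evaluation,
while (H2) can be met with $nB2^k$ of them.

\subsection{Decoder}

A \emph{node} of depth $t$ is a sequence $v$ of $t$ blocks. Running the
encoder on $v$ gives spine values $s_1(v),\dots,s_t(v)$, and we call the last
one the spine value of $v$. The \emph{cost} of $v$ is
$\sum_{i\le t}d(\by_i,\bx(s_i(v)))$. Here $d$ is Hamming distance for the BSC
and squared Euclidean distance for the AWGN channel.

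The decoder starts by keeping the root. The \emph{candidates} at depth $t$ are
the children of the nodes kept at depth $t-1$. The decoder keeps the $B$
cheapest candidates, or all of them if there are fewer. Ties may be broken by
any rule based on what has been computed so far. The output is a cheapest
candidate of depth $N$. This takes at most $NB2^k$ hash evaluations, so for
fixed $k$ the running time is polynomial in $n$, $B$ and $\nu$.

\section{Spinal Codes over the BSC}

\paragraph{Model.}
Let $W(y|x)>0$ be the probability, or density, of output $y$ given input $x$.
The BSC flips each bit independently with probability $p$. Its capacity is
$C=1+p\log p+(1-p)\log(1-p)$.

\begin{theorem}\label{thm:bsc}
Fix $p\in(0,1/2)$. For all $k\ge1$ and $n=kN\ge2$ there are $B=n^{O(k)}$ and
$\nu_0=O(k\log n)$ with the following property. Let $\nu\ge\nu_0$, and assume
{\rm(H1)} or {\rm(H2)}. Then for every message, after $L=\lceil k/C\rceil+1$
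passes, the output of the decoder is correct outside its last $O(k^2\log n)$
bits with probability at least $1-1/n^2$. The rate satisfies
\[
R\ \ge\ C-\frac{2C^2}{k}.
\]
The implied constants depend only on $p$.
\end{theorem}

The probability is over the hash functions and the noise. The choice
$\nu=\Theta(k^2\log n)$ of~\cite{BIPS}, with a large enough constant, is
included. To protect the whole message, pad it with $O(k^2\log n)$ dummy bits.

\paragraph{Proof plan.}
Lemma~\ref{lem:main} analyzes the decoder, on either channel, in terms of one
moment of a single channel use. Claim~\ref{cl:param} chooses the parameters.
For the BSC the moment has a closed form, and the theorem follows.

\subsection{Error probability of the greedy decoder}

Let $X$ be the symbol produced from $c$ uniform bits, and let $Y$ be the
channel output on input $X$. Put
\[
q(y)=\E\,W(y|X),\qquad
M(\rho)=\E\Big[\Big(\frac{q(Y)}{W(Y|X)}\Big)^{\rho}\Big].
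\]
On vectors, $W$ and $q$ denote products over the coordinates.

\begin{lemma}\label{lem:main}
Assume {\rm(H1)} or {\rm(H2)}. Let $0<\rho\le1$ and $\alpha>1$ satisfy
\begin{equation}\label{eq:cond}
(\alpha2^k)^\rho\,M(\rho)^L\le1 .
\end{equation}
Put $T=(4n^4)^{1/\rho}$, and suppose that $B\ge T$ and
$\nu\ge\max\{cL,\ 2\log(n^2B2^k)+1\}$. Then for every message, with
probability at least $1-1/n^2$, the output after $L$ passes is correct outside
its last $\log_\alpha T$ blocks.
\end{lemma}

\begin{proof}
Call a node \emph{true} if it is a prefix of the message, and \emph{false}
otherwise. The \emph{age} $a(v)$ is the number of blocks of $v$ that follow
its longest true prefix. The \emph{weight} of a node $v$ of depth $t$ is
\[
w(v)=\alpha^{a(v)}\prod_{i\le t}
\frac{W(\by_i\,|\,\bx(s_i(v)))}{W(\by_i\,|\,\bx(s_i))}.
\]
True nodes have weight $1$. At a given depth, likelihood is a decreasing
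function of cost. Hence
\begin{equation}\label{eq:rival}
w(v)\ge\alpha^{a(v)}\ge1\quad
\text{if $v$ costs no more than the true node of its depth.}
\end{equation}

Call depth $t\ge1$ \emph{live} if the true node of depth $t-1$ was kept, and
the root and the candidates of depths less than $t$ all have distinct spine
values. Depth $1$ is live, and so is every positive depth that precedes a live
one. Let $S_t$ be the total weight of the candidates of depth $t$ if $t$ is
live, and $0$ otherwise. Let $S_0=1$.

Let $\cF_{t-1}$ be the decoder's record through depth $t-1$. It consists of
$\by_1,\dots,\by_{t-1}$, the candidates with their spine values, and the sets
kept. It determines whether $t$ is live. If $t$ is live, the hash inputs at
depth $t$ differ from each other and from all earlier ones. Therefore
\begin{equation}\label{eq:fresh}
\text{given $\cF_{t-1}$, the spine values at a live depth $t$ are uniform and
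pairwise independent.}
\end{equation}
Under (H1), this holds because $h_t$ is independent of $\cF_{t-1}$. Under
(H2), the values $s_1,\dots,s_{t-1}$ are part of the record. So once the noise
is fixed, the record only prescribes $h$ at the earlier inputs, and the
earlier and new inputs number at most $nB2^k$ together.

\smallskip\noindent\emph{The total weight stays small.}
Condition on $\cF_{t-1}$ with $t$ live, and write $\bx_t=\bx(s_t)$. A false
candidate $v$ with parent $u$ has
\[
w(v)=\alpha\,w(u)\,\frac{W(\by_t\,|\,\bx(s_t(v)))}{W(\by_t\,|\,\bx_t)} .
\]
By~\eqref{eq:fresh}, $s_t(v)$ is uniform and independent of $(\bx_t,\by_t)$,
so the numerator averages to $q(\by_t)$. Each parent has $2^k$ children, and
the parents weigh at most $S_{t-1}$ in total. Thus
\[
\E[\,S_t-1\mid\cF_{t-1},\bx_t,\by_t\,]\ \le\
\alpha2^k\,S_{t-1}\,\frac{q(\by_t)}{W(\by_t\,|\,\bx_t)} .
\]
Use $S_t^\rho\le1+(S_t-1)^\rho$ and Jensen's inequality. Then average over
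$(\bx_t,\by_t)$, which consists of $L$ independent copies of $(X,Y)$. This
gives
\begin{equation}\label{eq:drift}
\E[\,S_t^\rho\mid\cF_{t-1}]\ \le\
1+(\alpha2^k)^\rho M(\rho)^L\,S_{t-1}^\rho\ \le\ 1+S_{t-1}^\rho .
\end{equation}
The bound is trivial when $t$ is not live. Hence $\E S_t^\rho\le t+1\le2n$. By
Markov's inequality, the probability that some $S_t$ exceeds $T$ is at most
$2n^2/T^\rho=1/(2n^2)$.

\smallskip\noindent\emph{Collisions are rare.}
A \emph{collision} occurs if a candidate at a live depth shares its spine
value with the root, or with another candidate of equal or smaller depth.
There are at most $(nB2^k)^2$ pairs to compare. By~\eqref{eq:fresh}, the
probability of a collision is at most $(nB2^k)^2\,2^{-\nu}\le1/(2n^2)$.

\smallskip\noindent\emph{The decoder succeeds.}
Suppose that there is no collision and that $S_t\le T$ for all $t$. At a live
depth,~\eqref{eq:rival} shows that at most $T\le B$ candidates cost no more
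than the true one, itself included. So the true candidate is kept, and the
next depth is live. By induction, depth $N$ is live. The output $v$ then costs
no more than the message, and~\eqref{eq:rival} gives
$\alpha^{a(v)}\le S_N\le T$.
\end{proof}

Any beam wider than $T$ is allowed, provided $\nu$ grows with $\log B$. The
collision bound in \cite[Appendix~A]{BIPS} also requires $\nu>\log B$.

\subsection{Rates close to capacity}

\begin{claim}\label{cl:param}
Suppose that for some $I,V>0$,
\begin{equation}\label{eq:taylor}
\log M(\rho)\le-I\rho+V\rho^2\qquad(0<\rho\le1/2).
\end{equation}
Then Lemma~\ref{lem:main} applies with $L=\lceil k/I\rceil+1$, with
$B=n^{O(k)}$, and with every $\nu\ge\nu_0$, where $\nu_0=O(k(c+\log n))$. It
leaves $O(k^2\log n)$ bits undecoded, and $R\ge I-2I^2/k$. The implied
constants depend only on upper bounds for $1/I$ and $V$.
\end{claim}

\begin{proof}
Take $\alpha=2^{I/2}$ and $\rho=\min\{1/2,\ I/(2VL)\}$. Since $LI\ge k+I$, the
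logarithm of the left side of~\eqref{eq:cond} is at most
$\rho\,(I/2+k-LI+LV\rho)\le0$. Both $L$ and $1/\rho$ are $O(k)$, so
$\log T=O(k\log n)$. Taking $B=\lceil T\rceil$ gives the bounds on $B$ and
$\nu_0$, and $k\log_\alpha T=O(k^2\log n)$. Finally, $LI\le k+2I$ gives
$R\ge kI/(k+2I)\ge I-2I^2/k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bsc}}

For the BSC, $q(y)=1/2$, and so
\[
\log M(\rho)=-\rho+\log\big(p^{1-\rho}+(1-p)^{1-\rho}\big).
\]
This function is smooth. At $\rho=0$ it has value $0$ and derivative $-C$. By
Taylor's theorem, \eqref{eq:taylor} holds with $I=C$ and some $V$ depending
only on $p$. Claim~\ref{cl:param} with $c=1$ gives the theorem.\qed

\section{Spinal Codes over the AWGN Channel}

Lemma~\ref{lem:main} and Claim~\ref{cl:param} apply to this channel as they
stand. Only~\eqref{eq:taylor} has to be checked.

\paragraph{Channel model.}
The output is $Y=X+Z$, where the noise $Z$ is an independent $N(0,\sigma^2)$
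variable for each symbol. The encoder knows a bound $0<\sigma_{\min}\le\sigma$.
At average power $P$ the capacity is $C=\frac12\log(1+P/\sigma^2)$.

\paragraph{Constellation.}
Let $\Phi$ be the standard normal distribution function. As in~\cite{BIPS}, a
$c$-bit integer $b$ is sent as $f((b+\frac12)2^{-c})$, where
\[
f(u)=\sqrt P\;\Phi^{-1}\big(\gamma+(1-2\gamma)u\big),\qquad\gamma=\Phi(-\beta).
\]
We choose
\begin{equation}\label{eq:const}
\beta=2\sqrt{\ln(2k)},\qquad
c=\max\big\{1,\ \big\lceil\log(8k^3\sqrt P/\sigma_{\min})\big\rceil\big\}.
\end{equation}
These have the same orders in $k$ as in~\cite{BIPS}, but our $\beta$ is larger
by a constant factor. The choice made there cuts off Gaussian mass of order
$1/k$. That removes a fraction of order $(\log k)/k$ of the power, which is
too much for a gap of $O(1/k)$.

\begin{theorem}\label{thm:awgn}
Fix $P>0$ and $\sigma\ge\sigma_{\min}>0$, and use the
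constellation~\eqref{eq:const}. Its average power $\E X^2$ is at most $P$. For
all $k\ge1$ and $n=kN\ge2$ there are $L=O(k)$, $B=n^{O(k)}$ and
$\nu_0=O(k(c+\log n))$ with the following property. Let $\nu\ge\nu_0$, and
assume {\rm(H1)} or {\rm(H2)}. Then for every message, after $L$ passes, the
output of the decoder is correct outside its last $O(k^2\log n)$ bits with
probability at least $1-1/n^2$. The rate satisfies
\[
R\ \ge\ C-\frac{10+2C^2}{k}.
\]
The implied constants depend only on $P$, $\sigma$ and $\sigma_{\min}$.
\end{theorem}

For comparison, \cite[Theorem~2]{BIPS} has $B=n^{O(k^2)}$ and
$\nu=\Theta(k^2c\log n)$, with the same orders for the gap and for the number
of undecoded bits.

\begin{proof}
Lemma~\ref{lem:awgn} in Appendix~\ref{app:awgn} gives the power bound. It also
gives~\eqref{eq:taylor} with $I=C-5/k$ and with $V$ independent of $k$. If
$k\ge10/C$, then $C/2\le I\le C$, and Claim~\ref{cl:param} completes the proof.

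For each of the finitely many $k<10/C$, the stated lower bound on $R$ is
negative, so we need~\eqref{eq:taylor} only for some $I>0$. The constellation
is finite, so $|\log(q(Y)/W(Y|X))|$ is at most a constant times $1+|Z|$. Hence
$\log M$ is smooth. It vanishes at $0$, and its derivative there is minus the
mutual information of $X$ and $Y$. That information is positive because $X$ is
not constant. Taylor's theorem and Claim~\ref{cl:param} now apply as for the
BSC.
\end{proof}

\section{Conclusion}

Under (H1) or (H2), the capacity theorems for spinal codes follow from the
recursion~\eqref{eq:drift} and a birthday bound. The channel enters through
the single moment $M(\rho)$, and the hash function enters
through~\eqref{eq:fresh}. Pairwise independence of one reused function does
not by itself guarantee the theorems. Our argument does not determine which
particular families with short seeds can safely be reused at every step.

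\begin{thebibliography}{99}

\bibitem{AM} J.~B. Anderson and S.~Mohan.
Sequential coding algorithms: A survey and cost analysis.
\emph{IEEE Trans. Commun.} 32, 1984.

\bibitem{ADE} B.~Applebaum, L.~David, and G.~Even.
Deterministic rateless codes for BSC. arXiv:1406.0157, 2014.

\bibitem{Bac} B.~T. Bac{\i}no\u{g}lu.
The optimization of random tree codes for limited computational resources.
arXiv:2501.12834, 2025.

\bibitem{BIPS} H.~Balakrishnan, P.~Iannucci, J.~Perry, and D.~Shah.
De-randomizing Shannon: The design and analysis of a capacity-achieving
rateless code. arXiv:1206.0418, 2012.

\bibitem{Fal} D.~D. Falconer.
A hybrid coding scheme for discrete memoryless channels.
\emph{Bell System Tech. J.} 48, 1969.

\bibitem{Gal} R.~G. Gallager.
A simple derivation of the coding theorem and some applications.
\emph{IEEE Trans. Inform. Theory} 11, 1965.

\bibitem{Has} T.~Hashimoto.
A list-type reduced-constraint generalization of the Viterbi algorithm.
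\emph{IEEE Trans. Inform. Theory} 33, 1987.

\bibitem{Li} A.~Li, S.~Wu, J.~Jiao, N.~Zhang, and Q.~Zhang.
New upper bounds on the error probability under ML decoding for spinal codes
and the joint transmission-decoding system design. arXiv:2101.07953.

\bibitem{PBS} J.~Perry, H.~Balakrishnan, and D.~Shah.
Rateless spinal codes. In \emph{Proc. HotNets-X}, 2011.

\bibitem{PIFBS} J.~Perry, P.~Iannucci, K.~E. Fleming, H.~Balakrishnan, and
D.~Shah. Spinal codes. In \emph{Proc. ACM SIGCOMM}, 2012.

\bibitem{Sha} C.~E. Shannon.
Certain results in coding theory for noisy channels.
\emph{Information and Control} 1, 1957.

\bibitem{ZJ} K.~Sh. Zigangirov and R.~Johannesson.
On the theory of list decoding of convolutional codes.
\emph{Problems Inform. Transmission} 32(1):104--111, 1996.

\bibitem{ZK} K.~Sh. Zigangirov and V.~D. Kolesnik.
List decoding of trellis codes.
\emph{Problems of Control and Information Theory}, 1980.

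\end{thebibliography}

\appendix

\section{One pairwise independent function is not enough}\label{app:hash}

\begin{proposition}
For all $k,\nu\ge1$ there is a pairwise independent family with the following
property. If $N\ge2$ and one function from the family is used at every step,
then for any decoder there is a message whose second block is decoded wrongly
with probability at least $1/4$. For a uniformly random message, the second
block is wrong with probability at least $2^{-2k-1}$.
\end{proposition}

\begin{proof}
Fix distinct blocks $a$ and $b$, and let
$g:\{0,1\}^\nu\times\{0,1\}^k\to\{0,1\}^\nu$ be uniformly random. Define
\[
h(s,b)=g(s,a)\oplus g(0^\nu,a)\oplus s\qquad\text{for }s\ne0^\nu,
\]
and let $h=g$ at all other inputs. Each value of $h$ is a constant plus the
sum of $g$ over a nonempty set of inputs. Distinct inputs of $h$ use distinct
sets. Two distinct nonzero vectors over $\mathbb F_2$ are linearly
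independent, so $h$ is pairwise independent.

Let $u=h(0^\nu,a)=g(0^\nu,a)$. With probability $1-2^{-\nu}\ge1/2$ we have
$u\ne0^\nu$, and then $h(u,b)=h(u,a)$. In that case the messages
$(a,a,m_3,\dots,m_N)$ and $(a,b,m_3,\dots,m_N)$ have the same spine. So their
probabilities of error in the second block sum to at least $1/2$. Such pairs
make up a fraction $2\cdot2^{-2k}$ of all messages.
\end{proof}

For fixed $k$ and large $n$, the second block lies outside the last
$O(k^3\log n)$ bits, and both probabilities exceed $1/n^2$.

\section{The moment bound for the AWGN channel}\label{app:awgn}

\begin{lemma}\label{lem:awgn}
The constellation~\eqref{eq:const} satisfies $\E X^2\le P$ and
\[
\log M(\rho)\le-(C-5/k)\rho+V\rho^2\qquad(0<\rho\le1/2),
\]
where $V$ depends only on $P/\sigma^2$.
\end{lemma}

\begin{proof}
Rescale so that $\sigma=1$. Put $\eta=1/k$, and let $\phi_v$ be the $N(0,v)$
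density. Let $U$ be uniform on $(0,1)$. Then $G=f(U)$ is an $N(0,P)$ variable
conditioned on $|G|\le\beta\sqrt P$. Since
$2\gamma\le e^{-\beta^2/2}=\eta^2/4$, the density of $G$ is at most
$e^\eta\phi_P$, and
\[
P\ \ge\ \E G^2=P\Big(1-\frac{2\beta\phi_1(\beta)}{1-2\gamma}\Big)\ \ge\ P(1-\eta).
\]
Cut $(0,1)$ into $2^c$ equal cells, and realize $X$ as the value of $f$ at the
midpoint of the cell containing $U$. Since $0<f'\le4k^2\sqrt{2\pi P}$, the
choice of $c$ gives $|X-G|\le\eta$.

\smallskip\noindent\emph{Power.}
The function $f^2$ is convex, because $z=\Phi^{-1}$ satisfies
$(z^2)''=2(1+z^2)/\phi_1(z)^2$. Jensen's inequality on each cell gives
$\E X^2\le\E G^2\le P$. In the other direction,
\begin{equation}\label{eq:power}
\E X^2\ \ge\ \E G^2-2\eta\,\E|G|\ \ge\ P(1-\eta)-2\eta\sqrt P\ \ge\ P-\eta(2P+1).
\end{equation}

\smallskip\noindent\emph{Output density.}
For every $y$,
\[
(y-G)^2\le(1+\eta)(y-X)^2+(1+1/\eta)(X-G)^2\le(1+\eta)\big((y-X)^2+\eta\big).
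\]
Hence $\phi_1(y-X)\le e^{\eta}\phi_{1+\eta}(y-G)$. Averaging, and using the
bound on the density of $G$, gives $q\le e^{2\eta}\phi_{P+1+\eta}$. Therefore
\[
\frac{q(Y)}{W(Y|X)}\le2^{-C}e^{2\eta+\xi},\qquad\text{where}\quad
\xi=\frac{Z^2}{2}-\frac{Y^2}{2(P+1+\eta)} .
\]

\smallskip\noindent\emph{The moment.}
By~\eqref{eq:power},
$\E\xi=(P+\eta-\E X^2)/(2(P+1+\eta))\le\eta$. For $\rho\le1/2$ we have
$\rho\xi\le Z^2/4$. The inequality $e^x\le1+x+x^2e^{\max(x,0)}$ then gives
\[
\E e^{\rho\xi}\le1+\eta\rho+\rho^2\,\E\big[\xi^2e^{Z^2/4}\big].
\]
Here $|\xi|\le Z^2+(|G|+1+|Z|)^2$, and $G$ is independent of $Z$ with density
at most $e\phi_P$. So the last expectation is at most a constant $K$ that
depends only on $P$. It follows that
$\log M(\rho)\le-C\rho+(3\eta\rho+K\rho^2)\log e$. Since $3\log e<5$, the
lemma holds with $V=K\log e$.
\end{proof}

\end{document}
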